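# Variational sets: the order needed to decide local optimality in polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many orders of the variational sets of Khanh and Tuan an optimality condition must use to be both necessary and sufficient. We study local weak efficiency for the componentwise order in problems with $n$ variables, linear objectives $F$ and polynomial inequality constraints $G$ of degree at most $d$. Neither convexity nor a constraint qualification is assumed. For each fixed $n\ge3$, the order required of the type 1 sets of $(F,G)$ is $\Theta(d^{2n-1})$, almost the square of the Bézout number. The lower bound comes from an explicit pair of problems with one objective and two constraints, and it applies to every rule based on these sets. For the profile map the required order is only $\Theta(d^n)$, while the type 2 sets of all orders together do not decide optimality. A lower bound for exact sum rules follows.

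**Keywords:** Higher-order variational sets, necessary and sufficient conditions, polynomial optimization, lower bounds, sum rule.

**Mathematics Subject Classifications** 49J53, 90C29, 90C46, 14P10.

## 1. Introduction

Khanh and Tuan [1, 2] introduced two types of variational sets as substitutes for derivatives. Anh, Khanh and Tung [3] gave calculus rules for them, as well as optimality conditions of every order for Benson-proper and $Q$-minimal solutions. Sensitivity analysis followed in [4]. The necessary conditions of [3] require no constraint qualification, but its sufficient conditions rest on generalized convexity. One may hope to remove convexity by making better use of the higher orders.

This paper determines how many orders such an improvement needs for polynomial data. Consider local weak efficiency for the componentwise order, with $n$ variables, constraints $G$ of degree at most $d$, and objectives $F$ of degree at most $e\le d$. Let $M(n,d,e)$ be the least $m$ such that the type 1 sets of $(F,G)$ up to order $m$ determine whether the reference point is a local solution. For $n\ge3$ and $d\ge40$, and also for $n\ge5$ and $d\ge8$, we prove that

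$$2\lfloor d/8\rfloor^{5}\lfloor d/2\rfloor^{2n-6}<M(n,d,e)\le \frac ed\,(2d-1)^{2n}.$$

Thus $M(n,d,e)=\Theta(d^{2n-1})$ for fixed $n\ge3$ and fixed $e$, in particular for linear objectives. For $e=d$ a gap of order $d$ remains. The lower bound is our main result. We construct two problems, one optimal and one not, whose type 1 sets coincide up to the stated order and whose type 2 sets coincide in all orders. Their constraints are degenerate, and Remark 4.1 shows that this is unavoidable. We also compare with the profile map $(F,G)_+$, which [3] uses alongside $(F,G)$. Its type 1 sets decide optimality at order $\Theta(d^n)$.

We know of no earlier bounds on these orders. Tests based on ordinary derivatives, such as those in [5], behave differently, since $d$ derivatives already determine the data. The closest quantitative work concerns Łojasiewicz exponents. A classical chain of powers has exponent $d^n$, see [6, Example 1], and such chains are the building blocks of our construction. Upper bounds of order $d^n$ at isolated zeros are due to Gwoździewicz [7] and Kollár [6]. Basu and Mohammad-Nezhad [8] obtained $(8d)^{2(n+7)}$ for general semialgebraic functions, and Basu and Roy [9] proved curve selection with curves of degree $O(d)^{4n+3}$. The relevant exponent of our problems is only $O(d^n)$, so it cannot explain the lower bound by itself. The new point is that one chain of variables can be used twice, once to make a constraint flat and once to force a highly ramified parametrization in the image space. The two effects multiply. Our upper bounds adapt the critical-curve method of [6].

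Section 2 defines the deciding orders and gives two simple examples. Section 3 contains the main construction. In Section 4 we prove exact optimality conditions, which yield the upper bounds, and we draw a consequence for the sum rule.

Inequalities between vectors are componentwise, so $y<0$ means that every component of $y$ is negative. We put $\mathrm{cone}_+T=\{\lambda y\mid\lambda>0,\ y\in T\}$. Sequences are indexed by $\nu$, and $\alpha_\nu\sim\beta_\nu$ means $\alpha_\nu/\beta_\nu\to1$.

## 2. Variational sets and deciding orders

Let $\mathcal H:\mathbb R^n\to2^{\mathbb R^N}$ satisfy $0\in\mathcal H(0)$. All variational sets are taken at $(0,0)$, and we omit this point from the notation.

**Definition 2.1** (See [1] and [3, Propositions 2.1 and 2.2]).

(i) A vector $v_m$ belongs to the type 1 set $V^m(\mathcal H,v_1,\dots,v_{m-1})$ if there are $t_\nu\to0^+$, $x_\nu\to0$ and $y_\nu\in\mathcal H(x_\nu)$ with
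$$y_\nu=t_\nu v_1+\dots+t_\nu^mv_m+o(t_\nu^m).$$

(ii) A vector $v_m$ belongs to the type 2 set $W^m(\mathcal H,v_1,\dots,v_{m-1})$ if there are $t_\nu\to0^+$, $x_\nu\to0$ and $y_\nu\in\mathrm{cone}_+\mathcal H(x_\nu)$ with
$$y_\nu=v_1+t_\nu v_2+\dots+t_\nu^{m-1}v_m+o(t_\nu^{m-1}).$$

Let $J^m(\mathcal H)$ be the set of polynomials $\pi(t)=tv_1+\dots+t^mv_m$ arising in (i). Knowing $J^m(\mathcal H)$ is the same as knowing the type 1 sets of order $m$ for all directions $v_1,\dots,v_{m-1}$.

For $d\ge2$ and $1\le e\le d$, let $\mathcal P(n,d,e)$ be the class of polynomial maps
$$H=(F,G):\mathbb R^n\to\mathbb R^k\times\mathbb R^l,\qquad H(0)=0,\quad \deg F\le e,\quad\deg G\le d,$$
where $k,l\ge1$ are arbitrary. Each such map defines the problem
$$\text{(P)}\qquad \min F(x)\quad\text{s.t.}\quad G(x)\le0.$$
The normalization $H(0)=0$ amounts to translating $F$ and discarding inactive constraints.

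We call $H$ *optimal* if some neighborhood of $0$ contains no $x$ with $F(x)<0$ and $G(x)\le0$. In the language of [3], the origin is then a local $Q$-minimal solution for $Q=\mathrm{int}\,\mathbb R^k_+$. For $k=1$ it is an ordinary local minimizer. The profile map is $H_+(x)=H(x)+\mathbb R^{k+l}_+$.

**Definition 2.2.** The *deciding order* $M(n,d,e)$ is the least $m$ with the following property. If $H,H'\in\mathcal P(n,d,e)$ have the same $k$ and $l$, and $J^j(H)=J^j(H')$ for all $j\le m$, then both maps are optimal or neither is. The order $M_+(n,d,e)$ is defined in the same way from $J^j(H_+)$ and $J^j(H'_+)$.

For type 2 there is no deciding order, because of the following observation.

**Proposition 2.1** (Type 2 Sets of Maps into a Half-Space). *Let $\Pi=\{y\in\mathbb R^N\mid y_N\ge0\}$. Suppose that all values of $\mathcal H$ lie in $\Pi$, and that $\mathrm{cone}_+\mathcal H(U)\supseteq\mathrm{int}\,\Pi$ for every neighborhood $U$ of $0$. Then all type 2 sets of $\mathcal H$ equal those of the constant map $\Pi$.*

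**Proof.** One inclusion follows from $\mathrm{cone}_+\mathcal H(x)\subseteq\Pi$. For the other, let $t_\nu$ and $y_\nu\in\Pi$ be as in Definition 2.1 (ii). Choose $x_\nu$ with $\|x_\nu\|<1/\nu$ and $y'_\nu\in\mathrm{cone}_+\mathcal H(x_\nu)$ with $\|y'_\nu-y_\nu\|<t_\nu^m$. Then $y'_\nu$ has the same expansion as $y_\nu$. □

**Example 2.1** (Type 2 Sets Do Not Decide). The map $(-x_1,\,x_1^2+x_2^2)$ is optimal and the map $(-x_1,\,x_2^2)$ is not. If $y_2>0$ and $\varepsilon>0$ is small, each takes the value $\varepsilon y$ at a point of norm $O(\sqrt\varepsilon)$. By Proposition 2.1, the two maps and their profile maps have the same type 2 sets in all orders.

**Example 2.2** (The Classical Chain). Let $p=\lfloor d/2\rfloor$. Following [6, Example 1], put
$$H^\theta(x)=\Big(-x_1,\ \sum_{i=1}^{n-1}(x_{i+1}-x_i^p)^2+\theta x_n^{2p}\Big),\qquad\theta\in\{0,1\}.$$
Then $H^1$ is optimal and $H^0$ is not. Both profile maps have values in $\Pi=\{y_2\ge0\}$. For $y\in\Pi$, the point with $x_1=-y_1$ and $x_{i+1}=x_i^p$ satisfies
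$$(y_1,\ y_2+y_1^{2p^n})\in H^\theta_+(x).$$
Hence $J^m(H^0_+)=J^m(\Pi)=J^m(H^1_+)$ for $m<2p^n$, and so $M_+(n,d,e)\ge2p^n$.

## 3. Two problems with the same variational sets

### 3.1 The construction

Fix integers $n\ge3$, $p\ge2$ and $q\ge1$, and set
$$r=n-2,\qquad b=p^{r-1},\qquad a=q^2b,\qquad m_0=2a(aq+1).$$
Throughout this section we assume that $qb\ge5$. In particular, $a\ge5$.

Write the points of $\mathbb R^n$ as $x=(s,u,z_1,\dots,z_r)$, and define
$$E=\sum_{i=1}^{r-1}(z_{i+1}-z_i^p)^2,\qquad S=(z_1-u^q)^2+z_r^{2q},\qquad R=(u-z_r^q)^2+(s-u^q)^2,$$
$$g=E+SR,\qquad w=u-z_r^q+s^qz_1.$$
For $r=1$ the sum $E$ is zero. Our two maps are
$$B=(-s,\ s^{q+1}-w,\ g),\qquad A=B\circ\Phi,$$
where $\Phi:\mathbb R^n\to\mathbb R^n$ replaces $z_r$ by $u^2-z_r^2$ and fixes the other coordinates. In each map the first component is the objective and the other two are constraints.

Both objectives are linear. Since $z_r$ enters $E$ only through $(z_r-z_{r-1}^p)^2$, both maps have degree at most $\max\{2p,8q\}$.

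The image of $\Phi$ is
$$\Omega=\{x\mid z_r\le u^2\},$$
and $\Phi(x_\nu)\to0$ if and only if $x_\nu\to0$. So the values of $A$ along sequences tending to $0$ are exactly the values of $B$ along sequences tending to $0$ in $\Omega$.

**Proposition 3.1** (Optimality). *The map $A$ is optimal and the map $B$ is not.*

**Proof.** The equation $g=0$ means that $E=S=0$ or $E=R=0$. In the first case $z_1=\dots=z_r=u=0$, so
$$B=(-s,\ s^{q+1},\ 0).\tag{1}$$
In the second case, with $\tau=z_1$, we have $z_i=\tau^{p^{i-1}}$, $u=\tau^{qb}$ and $s=\tau^a$, so
$$B=\big(-\tau^a,\ \tau^{aq}(\tau^a-\tau),\ 0\big).\tag{2}$$
For small $\tau>0$ the points in (2) are feasible and have a negative objective value. Thus $B$ is not optimal.

Conversely, let $x$ be a feasible point of $B$ near $0$ with $s>0$. It cannot be of the form (1). In (2), feasibility gives $\tau\ge\tau^a=s>0$. Then $z_r=\tau^b>\tau^{2qb}=u^2$, so $x\notin\Omega$. Hence $A$ is optimal. □

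### 3.2 The two images

The value of $B$ and the triple $(s,w,g)$ determine each other. We first show that $A$ attains every small triple outside a very flat region.

**Lemma 3.2** (Covering). *For every neighborhood $U$ of $0$ there is $\eta>0$ with the following property. If $|\bar s|,|\bar w|<\eta$ and $\bar w^{2a}\le\bar g<\eta$, then $(s,w,g)=(\bar s,\bar w,\bar g)$ at some point of $U\cap\Omega$.*

**Proof.** By the implicit function theorem, the equation
$$\bar u-\bar u^{a}+\bar s^q\bar u^q=\bar w$$
has a small solution $\bar u$ that depends continuously on small $(\bar s,\bar w)$ and satisfies $|\bar u|\le2|\bar w|$. Put $\bar z_i=\bar u^{qp^{i-1}}$. For $\lambda\ge0$, define $x(\lambda)$ by
$$s=\bar s,\qquad z_i=\bar z_i\ \ (i<r),\qquad z_r=\bar z_r-\lambda,\qquad u=\bar w+z_r^q-\bar s^qz_1.$$
Along this path $s=\bar s$ and $w=\bar w$. At $\lambda=0$ we have $u=\bar u$, $E=0$ and $S=\bar u^{2a}$. For small $\eta$ we also have $R(x(0))\le4^{-a}$, and therefore
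$$g(x(0))\le\bar w^{2a}\le\bar g.$$

We check that the path lies in $\Omega$ for small $\eta$. This is clear where $z_r\le0$. Where $z_r>0$, we have $\lambda<\bar z_r=\bar u^{qb}\le|\bar u|^5$. Then $u=\bar u+O(|\bar u|^5)$ with a uniform constant, so $u^2\ge\bar u^2/4\ge|\bar u|^5\ge z_r$.

For $\bar s=\bar w=0$ the path has $z_r=-\lambda$ and $u=(-\lambda)^q$, so $g\ge SR\ge\lambda^{2q+2q^2}$. Fix $\lambda_0>0$ such that this particular path stays in $\mathrm{int}\,U$ on $[0,\lambda_0]$. By continuity, for small $\eta$ all the paths stay in $U$ on $[0,\lambda_0]$ and satisfy $g(x(\lambda_0))>\eta$. The intermediate value theorem now gives $\lambda$ with $g(x(\lambda))=\bar g$. □

Taking neighborhoods that shrink to $0$ gives a sequential version. Triples that tend to $0$ and satisfy $\bar g\ge\bar w^{2a}$ are eventually attained at points of $\Omega$ that tend to $0$.

The remaining values of $B$ obey a power law with a large denominator.

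**Lemma 3.3** (Ramification). *Let $x_\nu\to0$, where $x_\nu\notin\Omega$ and $g(x_\nu)<w(x_\nu)^{2a}$. Then, along this sequence,*
$$w=o(s)\qquad\text{and}\qquad|w|^a\sim|s|^{aq+1}.$$

**Proof.** We omit the index $\nu$. Since $g\ge0$, we have $w\ne0$. The inequality $E<w^{2a}$ gives $z_{i+1}=z_i^p+o(w)$. Power functions are Lipschitz near $0$, so
$$z_r=z_1^b+o(w).\tag{3}$$
Since $SR<w^{2a}$, for each index either $S<|w|^a$ or $R<|w|^a$.

Suppose that $S<|w|^a$ along a subsequence. Then $z_1=u^q+o(w)$ and
$$|z_r|<|w|^{a/(2q)}=|w|^{qb/2}\le|w|^{5/2}.$$
The definition of $w$ now yields $w=u(1+s^qu^{q-1})+o(w)$, so $u\sim w$. Thus eventually $z_r\le u^2$, which contradicts $x\notin\Omega$.

Consequently $R<|w|^a$ for all large indices. This gives $u=z_r^q+o(w)$ and $s=u^q+o(w)$. Using (3) and the definition of $w$, we obtain
$$s=z_1^a+o(w),\qquad w=s^qz_1+o(w).$$
The second relation says that $w\sim s^qz_1$. In particular, $s\ne0$ and $w=o(s)$. The first relation then says that $s\sim z_1^a$. Hence $|w|^a\sim|s|^{aq}|z_1|^a\sim|s|^{aq+1}$. □

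### 3.3 Coincidence of the variational sets

**Theorem 3.4.** *Let $n\ge3$, $p\ge2$ and $q\ge1$ satisfy $qp^{n-3}\ge5$. Then the optimal map $A$ and the nonoptimal map $B$ have the following properties.*

(i) *$J^m(A)=J^m(B)$ for all $m<m_0$, and $m_0>2q^5p^{2n-6}$.*

(ii) *The maps $A$, $B$, $A_+$ and $B_+$ have the same type 2 sets in all orders and all directions.*

**Proof.** (i) We have $m_0>2a^2q=2q^5p^{2n-6}$. The inclusion $J^m(A)\subseteq J^m(B)$ follows from $A=B\circ\Phi$.

Let $\pi\in J^m(B)$, and choose $x_\nu\to0$ and $t_\nu\to0^+$ with
$$B(x_\nu)=\pi(t_\nu)+o(t_\nu^m).$$
Write $s_\nu,w_\nu,g_\nu$ for the values of $s,w,g$ at $x_\nu$. If $x_\nu\in\Omega$ infinitely often, then $\pi\in J^m(A)$. By Lemma 3.2, the same is true if $g_\nu\ge w_\nu^{2a}$ infinitely often. We may therefore assume that Lemma 3.3 applies. We claim that
$$w_\nu^{2a}=o(t_\nu^m).\tag{4}$$

Both $s$ and $w$ are polynomials without constant term in the components of $B$. So each of $s_\nu$ and $w_\nu$ is either $o(t_\nu^m)$ or asymptotic to a nonzero multiple of one of $t_\nu,\dots,t_\nu^m$. If $w_\nu=o(t_\nu^m)$, then (4) holds. Otherwise $w_\nu\sim ct_\nu^j$ with $c\ne0$ and $1\le j\le m$. Since $w_\nu=o(s_\nu)$, we also have $s_\nu\sim c't_\nu^i$ with $c'\ne0$ and an integer $i\ge1$. Lemma 3.3 gives
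$$aj=(aq+1)\,i.$$
The integers $a$ and $aq+1$ are coprime, so $j\ge aq+1$. Hence $w_\nu^{2a}=O(t_\nu^{m_0})$, which proves (4).

Apply Lemma 3.2 to the triples $(s_\nu,w_\nu,w_\nu^{2a})$. It gives $x'_\nu\to0$ with
$$A(x'_\nu)=B(x_\nu)+(0,\ 0,\ w_\nu^{2a}-g_\nu).$$
Since $0\le g_\nu<w_\nu^{2a}$, the last term is $o(t_\nu^m)$ by (4). Thus $\pi\in J^m(A)$.

(ii) All four maps have values in $\Pi=\{y_3\ge0\}$. Let $y_3>0$. The value $\varepsilon y$ corresponds to a triple with $s=O(\varepsilon)$, $w=O(\varepsilon)$ and $g=\varepsilon y_3$. For small $\varepsilon>0$ this triple satisfies $g\ge w^{2a}$. By Lemma 3.2, in any given neighborhood of $0$ each of the four maps takes the value $\varepsilon y$ once $\varepsilon$ is small. Proposition 2.1 applies. □

**Remark 3.1.** The same pair gives a lower bound for Pareto efficiency without constraints. Regard all three components as objectives. If $A(x)\le0$ near $0$, then $s=0$ by Proposition 3.1, and (1) and (2) give $A(x)=0$. So the origin is a local Pareto solution for $A$. By (2), it is not one for $B$.

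**Remark 3.2.** At the cost of one more variable, the obstruction no longer depends on the exponents in Definition 2.1 being integers. Add a variable $\zeta$ and the constraint $-\zeta\le0$, and replace $R$ by $R+(\zeta-z_1)^2$. Proposition 3.1 holds as before, and so does Lemma 3.2 with a prescribed small value of $\zeta$. The proof of Lemma 3.3 now also gives $\zeta=z_1+o(w)$ and $w\sim z_1^{aq+1}$, so $w^{2a}\sim\zeta^{m_0}$. Hence, along any sequence tending to $0$, the values $y$ of the new $B$ lie within $O(\|y\|^{m_0})$ of values of the new $A$ along a sequence tending to $0$. This is metric closeness of the kind studied by Ferrarotti, Fortuna and Wilson [10].

## 4. Applications: exact optimality conditions and their order

In this section
$$L=(2d-1)^n,\qquad\delta=L/d.$$
We use the following standard forms of Bézout's theorem, see [11, 12].

- **(B1)** The number of irreducible components of an algebraic subset of $\mathbb C^n$ is bounded in terms of $n$ and the degrees of its equations.
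- **(B2)** A polynomial of degree at most $\ell$ that does not vanish identically on an irreducible curve of degree $\Delta$ has at most $\ell\Delta$ zeros on it, counted with multiplicity.
- **(B3)** A system of $n_1+n_2$ equations of bidegrees $(a_i,b_i)$ on $\mathbb P^{n_1}\times\mathbb P^{n_2}$ has at most as many isolated solutions as the coefficient of $\alpha^{n_1}\beta^{n_2}$ in $\prod_i(a_i\alpha+b_i\beta)$.

### 4.1 Curves of minimizers

The estimates in [6, 7] assume an isolated zero, and those in [8, 9] are too large for our purpose. We therefore prove the auxiliary estimates we need. The perturbation method follows [6], and the degree count is of the kind made in [6, 13].

**Lemma 4.1.** *Let $(f_i)_{i\in I}$, $(g_j)_{j\in J}$ and $(h_\kappa)_{\kappa\in K}$ be finite families of real polynomials of degree at most $d$ on $\mathbb R^n$, where $d\ge2$ and $I,K\ne\emptyset$. Fix $\rho>0$. For $\theta\in\mathbb R$, consider*
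$$(\mathrm Q_\theta)\qquad\min_x\ \max_if_i(x)\quad\text{s.t.}\quad\|x\|\le\rho,\quad g_j(x)\le0\ \ (j\in J),\quad h_\kappa(x)\le\theta\ \ (\kappa\in K).$$
*There is a finite union $\Gamma\subseteq\mathbb C^n$ of points and irreducible algebraic curves, each of degree at most $\delta$, that contains a minimizer of every feasible $(\mathrm Q_\theta)$.*

**Proof.** *Step 1: generic critical curves.* Let $c\ge0$, and let $\varphi=(\varphi_1,\dots,\varphi_{c+2})$ be polynomials of degree at most $d$. Let $Z(\varphi)\subseteq\mathbb C^n$ be the algebraic set on which $\varphi_1,\dots,\varphi_c$ vanish and the $c+2$ gradients are linearly dependent. It is the projection of the solution set in $\mathbb C^n\times\mathbb P^{c+1}$ of
$$\varphi_1(x)=\dots=\varphi_c(x)=0,\qquad\sum_{i=1}^{c+2}\lambda_i\nabla\varphi_i(x)=0.\tag{5}$$
For each fixed $(x,[\lambda])$, these are $n+c$ independent linear conditions on the coefficients of $\varphi$. A dimension count shows that, for $\varphi$ outside a proper algebraic subset, the solution set of (5) has dimension at most one. We call such $\varphi$ generic.

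For generic $\varphi$, add the equation of a general affine hyperplane in $x$ to (5). The resulting system has finitely many solutions. By (B3), the total degree of the curves in $Z(\varphi)$ is at most the coefficient of $\alpha^n\beta^{c+1}$ in $\alpha(d\alpha)^c((d-1)\alpha+\beta)^n$. This coefficient is zero for $c\ge n$. For $c<n$ it is
$$\binom n{c+1}d^c(d-1)^{n-c-1}\le\frac{(2d-1)^n}{d}=\delta.$$

*Step 2: perturbation.* Include $\|x\|^2-\rho^2$ among the $g_j$. Choose real polynomials $f_i^\nu\to f_i$, $g_j^\nu\to g_j$ and $h_\kappa^\nu\to h_\kappa$ of degree at most $d$, with $g_j^\nu<g_j$ and $h^\nu_\kappa<h_\kappa$ on the ball $\|x\|\le2\rho$.

A *pattern* consists of subsets $I'\subseteq I$, $J'\subseteq J$, $K'\subseteq K$ and elements $i_0\in I'$, $\kappa_0\in K'$. It determines the tuple $\varphi^\nu$ with entries
$$f^\nu_i-f^\nu_{i_0}\ \ (i\in I'\setminus\{i_0\}),\qquad g_j^\nu\ \ (j\in J'),\qquad h^\nu_\kappa-h^\nu_{\kappa_0}\ \ (\kappa\in K'\setminus\{\kappa_0\}),\qquad f^\nu_{i_0},\qquad h^\nu_{\kappa_0}.$$
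There are finitely many patterns, and each tuple is a surjective linear function of the perturbed data. So we can choose the perturbations to make all these tuples generic. After passing to a subsequence, for each pattern the sets $Z(\varphi^\nu)$ converge in the Kuratowski–Painlevé sense to a set $Z$, possibly empty [14, Theorem 4.18]. None of these choices depends on $\theta$.

Let $(\mathrm Q_\theta)$ be feasible. Let $x_\nu$ minimize $\max_if_i^\nu$ subject to $\|x\|\le2\rho$, $g_j^\nu\le0$ and $h_\kappa^\nu\le\theta$. The perturbed feasible sets contain the original one, and every cluster point of $(x_\nu)$ is feasible for $(\mathrm Q_\theta)$. Hence every cluster point is a minimizer of $(\mathrm Q_\theta)$. In particular, $\|x_\nu\|<2\rho$ for large $\nu$.

For such $\nu$, let $I'$ be the set of indices attaining the maximum at $x_\nu$, and let $J',K'$ be the sets of active constraints. The corresponding gradients are linearly dependent, since otherwise some direction would decrease all these functions. If $K'$ is empty, replace it by any singleton. Then $x_\nu\in Z(\varphi^\nu)$ for a pattern with these index sets. Some pattern occurs infinitely often, so its limit set $Z$ contains a minimizer of $(\mathrm Q_\theta)$.

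*Step 3: the limit sets.* For $T\subseteq\mathbb C^n$, let $\chi_T(\ell)$ be the dimension of the space of restrictions to $T$ of polynomials of degree at most $\ell$. By (B2), an irreducible curve of degree $\Delta$ has $\chi(\ell)\le\Delta\ell+1$. Step 1 and (B1) therefore give
$$\chi_{Z(\varphi^\nu)}(\ell)\le\delta\ell+N_0,$$
with $N_0$ independent of $\nu$ and $\ell$.

The number $\chi_T(\ell)$ is the largest rank of a matrix obtained by evaluating the monomials of degree at most $\ell$ at finitely many points of $T$. Rank is lower semicontinuous, and every point of $Z$ is a limit of points of $Z(\varphi^\nu)$. Hence $\chi_Z(\ell)\le\delta\ell+N_0$. But $\chi_Z$ is the affine Hilbert function of the Zariski closure of $Z$. This closure thus has dimension at most one, and its curves have total degree at most $\delta$. Take for $\Gamma$ the union of these closures over all patterns. □

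By Puiseux's theorem, near a nonisolated point $\bar x$ the set $\Gamma$ is a finite union of branches. Each branch has an injective holomorphic parametrization $\xi(\tau)$ with $\xi(0)=\bar x$, in which one coordinate of $\xi-\bar x$ is a power of $\tau$. By (B2), if $f$ has degree at most $\ell$, then $f\circ\xi$ either vanishes identically or has order at most $\ell\delta$ at $0$.

**Lemma 4.2.** *Let $H=(F,G)\in\mathcal P(n,d,e)$.*

(i) *If $H$ is not optimal, there is a real analytic arc $\xi$ with $\xi(0)=0$ such that $F(\xi(t))<0$ and $G(\xi(t))\le0$ for small $t>0$, and each $F_i\circ\xi$ has order at most $e\delta$ at $0$.*

(ii) *If $H$ is optimal, there are no sequences $x_\nu\to0$ and $\sigma_\nu\to0^+$ with*
$$\max_iF_i(x_\nu)\le-\sigma_\nu,\qquad\max_jG_j(x_\nu)\le o(\sigma_\nu^L).\tag{6}$$

**Proof.** (i) Apply Lemma 4.1 with $f=F$, $g=G$, $h=\|x\|^2$, $\rho=1$ and $\theta=1/\nu$. We get real points $x_\nu\in\Gamma$ with $x_\nu\to0$, $F(x_\nu)<0$ and $G(x_\nu)\le0$. Along a subsequence they lie on one branch at $0$, say $x_\nu=\xi(\tau_\nu)$ with $0\ne\tau_\nu\to0$.

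A fixed power of $\tau_\nu$ is real, so the $\tau_\nu$ have only finitely many arguments. After taking a further subsequence and rotating the parameter, we may assume $\tau_\nu>0$. The imaginary part of $\xi(t)$ is analytic in real $t$ and vanishes at every $\tau_\nu$, so it vanishes identically. Each component of $H\circ\xi$ has a constant sign for small $t>0$, namely its sign at $\tau_\nu$ for large $\nu$. The bound on the orders follows from (B2).

(ii) Choose $\rho$ such that no point with $\|x\|\le\rho$ satisfies $F<0$ and $G\le0$. Suppose that (6) holds. Apply Lemma 4.1 with $f=G$, $h=F$, $J=\emptyset$ and $\theta=-\sigma_\nu$, and for large $\nu$ replace $x_\nu$ by a minimizer lying in $\Gamma$. The new points still satisfy (6), although they need not tend to $0$. By the choice of $\rho$, they have $\max_jG_j(x_\nu)>0$.

Along a subsequence, $x_\nu\to\bar x$ with $\|\bar x\|\le\rho$, $F(\bar x)\le0$ and $G(\bar x)\le0$. Hence $F_i(\bar x)=0$ for some $i$, and $x_\nu\ne\bar x$. We may further assume that $x_\nu=\xi(\tau_\nu)$ on one branch at $\bar x$, and that $G_j(x_\nu)>0$ for one fixed $j$. Then, for some $c>0$,
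$$\sigma_\nu\le|F_i(x_\nu)|=O(|\tau_\nu|),\qquad G_j(x_\nu)\ge c|\tau_\nu|^{L},$$
where the second estimate follows from (B2) and $d\delta=L$. This contradicts (6). □

### 4.2 The deciding orders

**Theorem 4.3.** *Let $H=(F,G)\in\mathcal P(n,d,e)$ and $m=\lfloor e\delta\rfloor L$. The following are equivalent.*

(i) *$H$ is not optimal.*

(ii) *$J^m(H)$ contains a polynomial $(\pi_F,\pi_G)$ such that $\pi_F(t)<0$ and $\pi_G(t)\le0$ for small $t>0$, and every component of $\pi_F$ has order at most $e\delta$ at $0$.*

(iii) *$J^L(H_+)$ contains the polynomial $(-t,\dots,-t,0,\dots,0)$, with $k$ entries equal to $-t$.*

**Proof.** Assume (i), and take the arc $\xi$ of Lemma 4.2 (i). The Taylor polynomial of $H\circ\xi$ of degree $m$ satisfies (ii). Next put $x_\nu=\xi(1/\nu)$ and $t_\nu=\min_i(-F_i(x_\nu))$. Then $t_\nu\to0^+$ and $(-t_\nu,\dots,-t_\nu,0,\dots,0)\in H_+(x_\nu)$ for large $\nu$. This gives (iii).

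Assume (ii), and let $x_\nu,t_\nu$ be the sequences of Definition 2.1. For some $c>0$ and large $\nu$,
$$\max_iF_i(x_\nu)\le-c\,t_\nu^{\lfloor e\delta\rfloor},\qquad\max_jG_j(x_\nu)\le o(t_\nu^m).$$
So (6) holds with $\sigma_\nu=c\,t_\nu^{\lfloor e\delta\rfloor}$. Under (iii), the sequences of Definition 2.1 satisfy (6) with $\sigma_\nu=t_\nu/2$. In both cases Lemma 4.2 (ii) gives (i). □

**Theorem 4.4.** *Let $n\ge3$ and $d\ge40$, or let $n\ge5$ and $d\ge8$. Then, for $1\le e\le d$,*
$$2\lfloor d/8\rfloor^{5}\lfloor d/2\rfloor^{2n-6}<M(n,d,e)\le\frac ed\,(2d-1)^{2n},$$
$$2\lfloor d/2\rfloor^n\le M_+(n,d,e)\le(2d-1)^n.$$
*In particular, $M(n,d,e)=\Theta(d^{2n-1})$ and $M_+(n,d,e)=\Theta(d^n)$ as $d\to\infty$ with $n\ge3$ and $e$ fixed. The lower bound for $M$ holds already for one linear objective and two constraints. It persists if all type 2 sets of $H$ and $H_+$ are given as well.*

**Proof.** The upper bounds follow from Theorem 4.3, and the lower bound for $M_+$ is Example 2.2. For the remaining bound, take $p=\lfloor d/2\rfloor$ and $q=\lfloor d/8\rfloor$. The hypotheses give $qp^{n-3}\ge5$. Since $\max\{2p,8q\}\le d$, the maps $A$ and $B$ belong to $\mathcal P(n,d,1)$. Theorem 3.4 completes the proof. □

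The difference between the two orders also limits the calculus. The sum rule [3, Proposition 3.3] is an inclusion between sets of the same order. An exact formula would have to use much higher orders of the summands, even when one summand is a constant cone.

**Corollary 4.5** (Loss of Order in the Sum Rule). *Let $n$ and $d$ be as in Theorem 4.4, and consider polynomial maps $H:\mathbb R^n\to\mathbb R^3$ of degree at most $d$ with $H(0)=0$. The type 1 sets of order $L$ of $H+\mathbb R^3_+$ are not determined by all type 2 sets of $H$ together with its type 1 sets up to order $2\lfloor d/8\rfloor^{5}\lfloor d/2\rfloor^{2n-6}$. For fixed $n$, this last order is $\Theta(L^{2-1/n})$.*

**Proof.** By Theorem 3.4, the given sets coincide for $A$ and $B$. By Proposition 3.1 and Theorem 4.3, the polynomial $(-t,0,0)$ belongs to $J^L(B_+)$ but not to $J^L(A_+)$. □

**Remark 4.1.** Suppose that every feasible point near $0$ is a limit of points where $G<0$, as happens under the Mangasarian–Fromovitz condition. Then $H$ is not optimal exactly when $H<0$ at points arbitrarily near $0$. By Lemma 4.2 (i), applied to $(H,0)\in\mathcal P(n,d,d)$, this implies that $J^L(H)$ contains a polynomial $\pi$ with $\pi(t)<0$ for small $t>0$. The converse is immediate from Definition 2.1. So order $L$ suffices for such problems, and the growth $d^{2n-1}$ is the cost of working without a constraint qualification.

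## References

[1] P.Q. Khanh, N.D. Tuan, Variational sets of multivalued mappings and a unified study of optimality conditions, J. Optim. Theory Appl. 139 (2008).

[2] P.Q. Khanh, N.D. Tuan, Higher-order variational sets and higher-order optimality conditions for proper efficiency in set-valued nonsmooth vector optimization, J. Optim. Theory Appl. 139 (2008) 243–261.

[3] N.L.H. Anh, P.Q. Khanh, L.T. Tung, Variational sets: calculus and applications to optimality conditions in nonsmooth vector optimization, manuscript.

[4] N.L.H. Anh, P.Q. Khanh, Variational sets of perturbation maps and applications to sensitivity analysis for constrained vector optimization, J. Optim. Theory Appl. 158 (2013) 363–384.

[5] A.A. Ahmadi, J. Zhang, Complexity aspects of local minima and related notions, arXiv:2008.06148.

[6] J. Kollár, An effective Łojasiewicz inequality for real polynomials, Period. Math. Hungar. 38 (1999) 213–221; arXiv:math/9904161.

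[7] J. Gwoździewicz, The Łojasiewicz exponent of an analytic function at an isolated zero, Comment. Math. Helv. 74 (1999) 364–375.

[8] S. Basu, A. Mohammad-Nezhad, Improved effective Łojasiewicz inequality and applications, arXiv:2211.10034.

[9] S. Basu, M.-F. Roy, Quantitative curve selection lemma, arXiv:1803.00505.

[10] M. Ferrarotti, E. Fortuna, L. Wilson, Local approximation of semialgebraic sets, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 1 (2002) 1–11.

[11] W. Fulton, Intersection Theory, Springer, Berlin, 1984.

[12] A. Morgan, A. Sommese, A homotopy for solving general polynomial systems that respects m-homogeneous structures, Appl. Math. Comput. 24 (1987) 101–113.

[13] J. Nie, K. Ranestad, Algebraic degree of polynomial optimization, SIAM J. Optim. 20 (2009) 485–502.

[14] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.
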